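# Maximizing a Gross Substitutes Valuation in Logarithmically Many Rounds by Comparing Full Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adaptive rounds are needed to choose $k$ out of $n$ items for a monotone gross substitutes valuation when the only available question is which of two bundles of exactly $k$ items is better. The greedy algorithm of Dress and Wenzel works in this model and takes $k$ rounds. The $\mathcal O(\log n)$-round algorithm of Kupfer, Qian, Balkanski and Singer needs numerical values of partial bundles. We show that comparisons of full bundles suffice for a $1-\epsilon$ approximation in $\mathcal O(\log n)$ rounds, for every constant $\epsilon>0$. This is optimal up to a factor of $\mathcal O(\log\log n)$. For monotone submodular functions, by contrast, polynomially many queries to full bundles cannot beat $1/2$, even with exact values and unlimited adaptivity. The same algorithm gives an additive approximation for every real-valued valuated matroid on the $k$-subsets, with no assumption of monotonicity or diminishing returns.

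## 1 Introduction

This paper asks what information is needed to maximize a gross substitutes valuation in parallel. These valuations are the standard model of demand without complementarities in markets for indivisible goods [13, 17]. They form a subclass of the submodular functions on which greedy selection is optimal under a cardinality constraint $k$.

The adaptivity of an algorithm is its number of sequential rounds when it may ask polynomially many queries per round [4]. Kupfer, Qian, Balkanski and Singer [14] showed that $\mathcal O(\log(n)/\epsilon^3)$ rounds give a $1-\epsilon$ approximation for monotone gross substitutes. They proved a nearly matching lower bound for queries of size $\mathcal O(k)$, and motivated that restriction by noting that observations usually come from decisions that were feasible.

That motivation suggests two further restrictions. A decision maker with a monotone valuation fills every slot, so the bundles that can be tried have size exactly $k$. Also, a valuation represents a preference, and an agent may be able to compare two bundles without assigning a number to either.

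Neither restriction hurts a sequential algorithm. Dress and Wenzel [9] start from any $k$ items and go through the slots one at a time, refilling each with the best item given the other $k-1$. This finds an optimal bundle in $k$ rounds. The parallel algorithm of [14], on the other hand, compares marginal contributions to partial solutions with numerical thresholds, and neither ingredient is available.

> *Does the exponential speedup for gross substitutes survive when we can only compare bundles of size exactly $k$?*

Each restriction has been studied for other objectives. Pedramfar and Aggarwal [18] show that when only full bundles may be evaluated, the best ratio for monotone submodular functions drops from $1-1/e$ to $1/2$. Comparisons between *arbitrary* sets still give $1-1/e-\epsilon$ [19], and they have also been used to learn set functions [2]. Cohen-Addad et al. [8] study comparisons between feasible solutions for linear objectives. For gross substitutes, we know of no earlier near-optimal algorithm that uses $o(k)$ rounds and queries only full bundles, even if it is told their exact values.

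**Main results.** We answer the question positively. For every $\epsilon>0$, we give an algorithm that only compares bundles of size $k$ and obtains a $1-\epsilon$ approximation in expectation in $(1/\epsilon)^{\mathcal O(1/\epsilon^2)}\log n$ rounds (Theorem 3). The two bundles in each comparison differ by a single swap. For constant $\epsilon$, this matches the guarantee of [14] with a much weaker oracle, and their lower bound shows that the number of rounds is nearly optimal.

The algorithm also maximizes any real-valued valuated matroid on the $k$-subsets to within $\epsilon k\Delta$, where $\Delta$ bounds the effect of one swap (Corollary 2). Our dependence on $1/\epsilon$ is exponential, while that of [14] is cubic. We do not know whether this is necessary.

### 1.1 Technical Overview

**The obstacle.** To ask about a partial solution $S$, we must pad it with other items, and the padding shrinks as $S$ grows. An item may look worthless because a substitute is in the padding, and become the best item once that substitute leaves. The observable marginal contributions therefore do not diminish, and an item cannot be discarded for ranking low. Instead of filtering items, we track the value $v(S)$ of the best bundle containing $S$, and add many items at once while barely decreasing it.

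**Witnesses.** If an item is the best addition to *some* set of $k-1$ items containing $S$, then adding it does not decrease $v(S)$. This is why the algorithm of [9] works. However, different witness sets may all name the same few items. To spread them out, we give each item a supply of tickets and let random sets take turns claiming a ticket of the best item that has one left. This is serial dictatorship with capacities, as in the assignment literature [1, 6].

As in adaptive sequencing [3], which goes back to [12], we then draw a random sequence and test each entry against its prefix. An entry is accepted if its ticket is claimed by a random set that contains the prefix.

**The loss.** An accepted item need not be the best for its witness, since better items may have run out of tickets. We measure this loss against a set $L$ of items that run out in a much shorter claiming process, run at an earlier prefix. A random extension of a long random prefix is also a random extension of a short one, so the losses telescope over a geometric sequence of lengths. Clarkson's doubling technique [7] then ensures that each optimal item is rarely in $L$. A last step recovers the few very valuable items that the batches may leave out.

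## 2 Preliminaries

The ground set $N$ has $n$ items in a fixed order, and $1\le k\le n$. The function $f:2^N\to\mathbb R$ is monotone and gross substitutes, with $f(\emptyset)=0$. We write $f_S(T)=f(S\cup T)-f(S)$, and use $S+a$ and $S-a$ for adding and removing an item. Gross substitutes functions are submodular. The only other property we use is the following.

**Lemma 1** ([14, Lemmas 1 and 4]; see also [17]). *Let $A,B\subseteq N$.*

*(a) If $|A|=|B|$ and $a\in A\setminus B$, then some $b\in B\setminus A$ satisfies $f(A)+f(B)\le f(A-a+b)+f(B+a-b)$.*

*(b) If $|A|<|B|$, then some $b\in B\setminus A$ satisfies $f(A)+f(B)\le f(A+b)+f(B-b)$.*

**The model.** A *bundle* is a set of size exactly $k$. A query names two bundles and learns which has the larger value, or that they tie. An algorithm asks polynomially many queries in each round.

A *context* is a set $X$ of size $k-1$. Its *ranking* lists the items $a\notin X$ by non-increasing $f(X+a)$, with ties broken by the fixed order. A ranking takes at most $n^2$ simultaneous queries. We write $\mathrm{top}(X,L)$ for the first item of the ranking that is not in $L$. To *pad* a set of size at most $k-1$ is to add the first items outside it until it becomes a context.

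**Completions.** For $|S|\le k$, let $v(S)$ be the largest value of a bundle containing $S$. Let $\mathtt{OPT}_j$ be the largest value of a set of size $j$, let $\mathtt{OPT}=\mathtt{OPT}_k=v(\emptyset)$, and let $\lambda_j=\mathtt{OPT}_j-\mathtt{OPT}_{j-1}$. These quantities appear only in the analysis. The next four lemmas are standard, and Appendix A proves them for completeness.

**Lemma 2.** *We have $\lambda_1\ge\dots\ge\lambda_k\ge0$ and $\sum_{j\le k}\lambda_j=\mathtt{OPT}$. If $S\subseteq T$ and $|T\setminus S|=j\in[k]$, then some $b\in T\setminus S$ satisfies $f(T)-f(T-b)\le\lambda_j$.*

**Lemma 3** ([9]). *If $X\supseteq S$ is a context and $a=\mathrm{top}(X,\emptyset)$, then $v(S+a)=v(S)$.*

**Lemma 4.** *If a random set $L$ contains each item with probability at most $p$, then $\mathbb E[f(T\setminus L)]\ge(1-p)f(T)$ for every fixed $T$.*

**Lemma 5** (doubling, as in [7]). *Give every item weight $1$. In step $\tau$, let $x_\tau$ be the distribution proportional to the weights, and double the weights on an arbitrary set $L_\tau$. Then every item belongs to at most $\log_2 n+2\sum_\tau x_\tau(L_\tau)$ of the sets $L_\tau$.*

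## 3 $\mathcal O(\log n)$ Rounds of Comparisons Suffice

We build the algorithm from three procedures. TRIAL proposes a set of items in one round. BATCH repeats TRIAL until a typical proposal loses little. FINISH fills the last slots.

We may assume that $1/\epsilon\ge4$ is an integer, and we fix the constants
$$h=\frac{2}{\epsilon^2},\qquad D=\frac{120}{\epsilon^5},\qquad w_i=D^{\,i-h-1}\ \ (0\le i\le h),\qquad \theta=\Big(\sum_{i=1}^h\frac1{w_i}\Big)^{-1}\ge\frac{D^{-h}}2 .$$

### 3.1 TRIAL Analysis

In this subsection and the next, $k\le(1-\epsilon)n$, and $S$ is a fixed set with $r=k-|S|\ge2h$ free slots. All proofs are in Appendix B.

Let $\ell=\lfloor r/(2h)\rfloor$ and $m=(h+1)\ell$, so that
$$\frac r{4h}\le\ell\le\frac r4\qquad\text{and}\qquad m\le r-1 .$$
We split $\{0,\dots,m-1\}$ into the windows $W_i=\{i\ell,\dots,(i+1)\ell-1\}$ for $0\le i\le h$.

**Tickets.** Given a distribution $x$ on $N$ with full support, we create $M=2n/w_0$ tickets. Item $a$ owns $\lceil n\,x(a)\rceil/w_0$ of them. This uses at most $M$ tickets, and the first item owns any that remain.

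Let $P$ be a sequence of $j\le m$ tickets. To form a *random extension* of $P$, append $m-j$ tickets drawn independently and uniformly from all $M$, add the owners of all $m$ tickets to $S$, and pad. The result is a context.

---

**Algorithm 1** CLAIM$(P,w)$

1. Draw independent random extensions $X_1,\dots,X_{wM}$ of $P$ and query their rankings.
2. Mark all tickets unclaimed.
3. **for** $s=1,\dots,wM$: find the first item in the ranking of $X_s$ that owns an unclaimed ticket, and claim its first such ticket. Call $X_s$ the *witness* of that ticket.

---

An item is *exhausted* once all its tickets are claimed. An exhausted item $a$ accounts for at least $\max\{1,n\,x(a)\}/w_0$ of the $2nw/w_0$ claims. So for $w\le w_h=1/D$, the set $L$ of exhausted items always satisfies
$$|L|\le2nw\le n-k\qquad\text{and}\qquad x(L)\le2w. \tag{1}$$
A ranking lists $n-k+1$ items, so line 3 always finds one.

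---

**Algorithm 2** TRIAL$(S,x)$

1. Draw $i\in[h]$ with probability $\theta/w_i$, and draw $j_0$ uniformly from $W_{i-1}$.
2. Draw independent uniform tickets $t_1,\dots,t_m$, and let $P_j=(t_1,\dots,t_j)$.
3. Run CLAIM$(P_{j_0},w_{i-1})$, and let $L$ be the set of items it exhausts.
4. **for** each $j\in W_i$: run CLAIM$(P_j,w_i)$, and *accept* $t_{j+1}$ if this call claims it.
5. **return** $L$ and the set $Z$ of owners of accepted tickets.

---

The calls to CLAIM use independent randomness and keep separate records of claimed tickets. All contexts are drawn before any answer is seen, so TRIAL takes one round.

The witness of an accepted ticket contains $S$ and the owners of all earlier tickets, but not the ticket's own owner. Hence accepted tickets have distinct owners, none of which is in $S$. For $a\in Z$, let $X^a$ be the witness of its accepted ticket.

As in the impatient greedy analysis of [14], very large marginal contributions need not be compared accurately. We truncate them by setting
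$$\Lambda=\lambda_{\lceil r/2\rceil},\qquad \varphi(X,a)=\min\{f_X(a),\,2\Lambda/\epsilon\}.$$
The *gap* of $a\in Z$, which may be negative, is
$$g(a)=\varphi\big(X^a,\mathrm{top}(X^a,L)\big)-\varphi(X^a,a).$$
The first lemma bounds the loss from adding $Z$ in terms of the gaps.

**Lemma 6.** *Let $T^\star$ be a best bundle containing $S$. Every outcome of* TRIAL *satisfies*
$$v(S\cup Z)\ \ge\ f(T^\star\setminus L)-\sum_{a\in Z}g(a)-\epsilon f_S(Z).$$

The second lemma is the main step. It shows that the gaps are small on average, whatever $x$ is.

**Lemma 7.** *For every $x$, the output of* TRIAL *satisfies*
$$\mathbb E|Z|=\theta h\ell,\qquad \mathbb E[x(L)]\le\frac{2\theta h}D,\qquad \mathbb E\Big[\sum_{a\in Z}g(a)\Big]\le\epsilon\Lambda\,\mathbb E|Z| .$$

### 3.2 BATCH Analysis

It remains to control $f(T^\star\setminus L)$. The set $L$ has small mass under $x$, but it could still contain most of $T^\star$. Doubling prevents this from happening often.

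---

**Algorithm 3** BATCH$(S)$

1. Give every item weight $1$, and let $R=\lceil D\log_2(n)/(\theta h)\rceil$.
2. **for** $\tau=1,\dots,R$: let $x_\tau$ be proportional to the weights, let $(L_\tau,Z_\tau)\leftarrow$ TRIAL$(S,x_\tau)$, and double the weights on $L_\tau$.
3. **return** $Z_\tau$ for a uniformly random $\tau\in[R]$.

---

**Theorem 1.** BATCH *takes $R$ rounds and returns a set $Z$ disjoint from $S$, with $|Z|\le r/4$ and $\mathbb E|Z|\ge\theta r/4$, such that*
$$\mathbb E\big[v(S)-v(S\cup Z)\big]\ \le\ \mathbb E\Big[\epsilon\lambda_{\lceil r/2\rceil}|Z|+\epsilon f_S(Z)+\frac{\epsilon^3}{3}\cdot\frac{|Z|}{r}\,\mathtt{OPT}\Big].$$

### 3.3 FINISH Analysis

A batch fills a constant fraction of the free slots, so filling all of them would take $\Theta(\log k)$ batches. We cannot simply stop early and pad, because a few missing items may carry most of $v(S)$. The next procedure recovers the value of those items when they are few compared with the number $r\ge1$ of free slots. Its analysis is in Appendix C.

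---

**Algorithm 4** FINISH$(S)$

1. Give every item weight $1$.
2. **for** $\lceil\log_2(n)/\epsilon\rceil$ iterations:
   - Let $x$ be proportional to the weights, and draw $u_1,\dots,u_{r-1}$ independently from $x$.
   - Pad $S\cup\{u_1,\dots,u_{r-1}\}$ to a context $X$ and query its ranking.
   - Double the weights on the longest initial segment $L$ of the ranking with $x(L)\le\epsilon$.
3. **return** $X+\mathrm{top}(X,\emptyset)$ for the context $X$ of a uniformly random iteration.

---

**Theorem 2.** FINISH *returns a bundle of expected value at least*
$$v(S)-\sum_{\epsilon^2r<j\le r}\lambda_j-4\epsilon\,\mathtt{OPT}.$$

### 3.4 The Low Adaptivity Algorithm for Full Bundles

The main algorithm, FULL BUNDLE SEQUENCING (FBS), switches from BATCH to FINISH at a random scale. This makes the sum in Theorem 2 small on average.

---

**Algorithm 5** FULL BUNDLE SEQUENCING (FBS)

1. **if** $k>(1-\epsilon)n$: **return** a uniformly random bundle.
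2. Draw $q$ uniformly from $\{0,\dots,1/\epsilon-1\}$. Let $\rho=\max\{\epsilon^{3q}k,\,2h\}$ and $S\leftarrow\emptyset$.
3. **for** $K=\lceil12/(\theta\epsilon^2)\rceil$ iterations: **if** $k-|S|>\rho$, let $S\leftarrow S\,\cup$ BATCH$(S)$.
4. **if** $k-|S|>2h$: **return** FINISH$(S)$.
5. **while** $|S|<k$: pad $S$ to a context $X$, and let $S\leftarrow S+\mathrm{top}(X,\emptyset)$.
6. **return** $S$.

---

**Theorem 3.** *For every monotone gross substitutes function $f$,* FBS *returns a bundle of expected value at least $(1-10\epsilon)\mathtt{OPT}$. It only compares bundles of size $k$ that differ by one swap, and it takes $(1/\epsilon)^{\mathcal O(1/\epsilon^2)}\log n$ rounds. For constant $\epsilon$, each round has $\mathcal O(n^3k)$ comparisons.*

*Proof Sketch.* Summed over all batches, the three terms of Theorem 1 are at most $2\epsilon\,\mathtt{OPT}$, $\epsilon\,\mathtt{OPT}$ and $\epsilon\,\mathtt{OPT}$. With probability at least $1-\epsilon$, line 3 leaves at most $\rho$ free slots. If at most $2h$ remain, line 5 fills them without loss by Lemma 3. Otherwise FINISH loses $4\epsilon\,\mathtt{OPT}$ and a sum of $\lambda_j$ over an interval. These intervals are disjoint for different $q$, so the sum is at most $\epsilon\,\mathtt{OPT}$ on average. The full proof is in Appendix D. $\square$

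Rescaling $\epsilon$ gives a $1-\epsilon$ approximation. Since FBS sees only the order on bundles, its guarantee holds for every monotone gross substitutes function that induces that order.

## 4 Lower Bounds and Valuated Matroids

Theorem 5 of [14] states that no $\big(\frac{\log n}{4\log\log n}-1\big)$-adaptive algorithm with value queries of size $\mathcal O(k)$ obtains a $1/\log n$ approximation for monotone gross substitutes with probability $\omega(1/n)$. Two such queries simulate one comparison of bundles. Together with Theorem 3, this nearly determines the adaptive complexity of our model.

**Corollary 1.** *For every constant $\epsilon\in(0,1)$, the number of rounds needed for a $1-\epsilon$ approximation from comparisons of bundles is $\mathcal O(\log n)$ and $\Omega(\log n/\log\log n)$. The same bounds hold for value queries to bundles.*

The guarantee extends to functions that are defined on bundles only. A real-valued function $\omega$ on the $k$-subsets of $N$ is a *valuated matroid* if it satisfies the exchange property of Lemma 1(a) [9]. Examples include the restrictions to bundles of non-monotone gross substitutes functions, and of ultra valuations [15], which allow complementarities.

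**Corollary 2.** *Let $\omega$ be a real-valued valuated matroid on all $k$-subsets of $N$, and suppose that one swap changes $\omega$ by at most $\Delta$. Then* FBS *returns a bundle of expected value at least $\max\omega-10\epsilon k\Delta$, within the bounds of Theorem 3.*

*Proof.* For $S\subseteq N$, define
$$f(S)=\max_{|T|=k}\big\{\omega(T)-\Delta|T\setminus S|\big\}-\max\omega+k\Delta .$$
Up to a constant, $f$ is the restriction to $\{0,1\}^N$ of the integer supremal convolution of $\omega$ with the separable concave function $z\mapsto\Delta\sum_a\min\{z_a,0\}$. Both functions are M$^\natural$-concave, and this property is preserved by convolution and by restriction to a box [16, Chapter 6]. On $\{0,1\}^N$ it is equivalent to gross substitutes [10].

The function $f$ is monotone and $f(\emptyset)=0$. If $|S|=k$, the bound on swaps shows that $T=S$ attains the maximum, so $f(S)=\omega(S)-\max\omega+k\Delta$. Thus $f$ and $\omega$ answer all comparisons identically, and $\mathtt{OPT}=k\Delta$. Now apply Theorem 3. $\square$

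## References

[1] A. Abdulkadiroğlu and T. Sönmez. Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica*, 1998.

[2] M.-F. Balcan, E. Vitercik, and C. White. Learning combinatorial functions from pairwise comparisons. *COLT*, 2016.

[3] E. Balkanski, A. Rubinstein, and Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. *STOC*, 2019.

[4] E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

[5] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[6] A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 2001.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

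[8] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff. Combinatorial optimization using comparison oracles. *STOC*, 2026.

[9] A. W. M. Dress and W. Wenzel. Valuated matroids: a new look at the greedy algorithm. *Applied Mathematics Letters*, 1990.

[10] S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, 2003.

[11] U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing*, 2009.

[12] R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 1988.

[13] A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 1982.

[14] R. Kupfer, S. Qian, E. Balkanski, and Y. Singer. The adaptive complexity of maximizing a gross substitutes valuation. *NeurIPS*, 2020.

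[15] D. Lehmann. Ultra valuations. arXiv preprint, 2017.

[16] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[17] R. Paes Leme. Gross substitutability: an algorithmic survey. *Games and Economic Behavior*, 2017.

[18] M. Pedramfar and V. Aggarwal. The origin matters: optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.

[19] Submodular maximization with comparison oracle: continuous greedy without values. arXiv:2612.48037.

# A Missing Proofs from Section 2

**Proof of Lemma 2.** The $\lambda_j$ are nonnegative by monotonicity, and their sum telescopes. Applying Lemma 1(b) to optimal sets of sizes $j-1$ and $j+1$ gives $\mathtt{OPT}_{j-1}+\mathtt{OPT}_{j+1}\le2\,\mathtt{OPT}_j$, that is, $\lambda_{j+1}\le\lambda_j$.

For the last claim, apply Lemma 1(b) to an optimal set $A$ of size $j-1$ and to $B=T\setminus S$. By submodularity, the resulting item $b$ satisfies
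$$f(T)-f(T-b)\le f(B)-f(B-b)\le f(A+b)-f(A)\le\lambda_j.\qquad\square$$

**Proof of Lemma 3.** Let $T$ be a best bundle containing $S$. If $a\in T$, we are done. Otherwise, Lemma 1(a) for $X+a$ and $T$ gives $b\in T\setminus X$ with
$$f(T+a-b)\ge f(T)+f(X+a)-f(X+b)\ge f(T).$$
Since $b\notin S$, the bundle $T+a-b$ contains $S+a$. $\square$

**Proof of Lemma 4.** This is the usual argument through a greedy base vector [5, 11]. Order $T$, and let $y_b\ge0$ be the marginal contribution of $b$ to its predecessors. Then $\sum_{b\in T}y_b=f(T)$, and $f(T\setminus L)\ge\sum_{b\in T\setminus L}y_b$ by submodularity. Take expectations. $\square$

**Proof of Lemma 5.** The final total weight is $n\prod_\tau(1+x_\tau(L_\tau))$, and an item that was doubled $c$ times has weight $2^c$. Take logarithms and use $\log_2(1+y)\le2y$ for $y\ge0$. $\square$

# B Missing Proofs for TRIAL and BATCH (Sections 3.1 and 3.2)

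## B.1 Proof of Lemma 6

Every context contains $S$, so no ticket owned by an item of $S$ is ever claimed. Hence $L\cap S=\emptyset$. By (1), we can extend $T^\star\setminus L$ to a bundle $T$ disjoint from $L$. It contains $S$, and $f(T)\ge f(T^\star\setminus L)$.

We insert the items of $Z$ into $T$ in the order of their tickets. Let $S'$ be $S$ together with the items inserted so far. We maintain that $T$ is a bundle, that $S'\subseteq T$, and that $T\setminus S'$ is disjoint from $L$.

Let $a$ be the next item and let $X=X^a$, so that $S'\subseteq X$ and $a\notin X$. Write
$$\alpha=f_X(\mathrm{top}(X,L)),\qquad\beta=f_X(a),\qquad c=2\Lambda/\epsilon .$$
Then $g(a)=\min\{\alpha,c\}-\min\{\beta,c\}$. We claim that $a$ can be inserted while decreasing $f(T)$ by at most $g(a)+\epsilon\beta$.

Suppose first that $a\in T$. Then $a\in T\setminus S'$, so $a\notin L$. Hence $\alpha\ge\beta$ and $g(a)\ge0$, and we leave $T$ unchanged.

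Now suppose that $a\notin T$. There are two ways to insert it, and both preserve the invariant.

- Lemma 1(a) for $X+a$ and $T$ gives $b\in T\setminus X$ with $f(T)-f(T+a-b)\le f_X(b)-\beta$. Since $b\in T\setminus S'$, we have $b\notin L$, and so $f_X(b)\le\alpha$. This swap loses at most $\alpha-\beta$.
- We have $|T\setminus S'|\ge r-\ell\ge\lceil r/2\rceil$. By Lemma 2, some item of $T\setminus S'$ can be removed at a loss of at most $\Lambda$. By monotonicity, replacing it by $a$ loses at most $\Lambda$.

We take the better option, so it suffices to check that $\min\{\alpha-\beta,\Lambda\}\le g(a)+\epsilon\beta$.

- If $\alpha\le c$, then $g(a)\ge\alpha-\beta$.
- If $\alpha>c$ and $\beta\le c/2$, then $g(a)\ge c/2\ge\Lambda$.
- If $\alpha>c$ and $\beta>c/2$, then $g(a)\ge0$ and $\epsilon\beta\ge\Lambda$.

This proves the claim. Finally, $\beta\le f_{S'}(a)$ by submodularity, so the values $\beta$ sum to at most $f_S(Z)$ over all insertions. The final bundle contains $S\cup Z$, and the lemma follows. $\square$

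## B.2 Proof of Lemma 7

Fix $i$ and $j\in W_i$. The call CLAIM$(P_j,w_i)$ claims exactly $w_iM$ tickets and is independent of $t_{j+1}$. So $t_{j+1}$ is accepted with probability $w_i$. Together with (1), this gives
$$\mathbb E|Z|=\sum_{i=1}^h\frac\theta{w_i}\,\ell w_i=\theta h\ell,\qquad \mathbb E[x(L)]\le\sum_{i=1}^h\frac\theta{w_i}\,2w_{i-1}=\frac{2\theta h}D .$$

To bound the gaps, consider the following experiment. Draw a sequence $P$ of $j$ independent uniform tickets. Let $L'$ be the set exhausted by CLAIM$(P,w)$, and let $X$ be one further independent random extension of $P$. Define
$$\Phi(j,w)=\mathbb E\big[\varphi(X,\mathrm{top}(X,L'))\big]\in[0,\,2\Lambda/\epsilon].$$

Condition on $i$ and $j_0$, and fix $j\in W_i$, so that $j>j_0$. Let $G_j$ be the gap of the owner of $t_{j+1}$ if that ticket is accepted, and $0$ otherwise. Let $X_1,\dots,X_{w_iM}$ be the contexts of CLAIM$(P_j,w_i)$, and let $E_s$ be the set of items exhausted in this call before step $s$. The ticket claimed at step $s$ is owned by $\mathrm{top}(X_s,E_s)$.

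The ticket $t_{j+1}$ is uniform and is independent of the pair consisting of this call and $L$. Therefore
$$\mathbb E[G_j]=\frac1M\sum_{s=1}^{w_iM}\Big(\mathbb E\big[\varphi(X_s,\mathrm{top}(X_s,L))\big]-\mathbb E\big[\varphi(X_s,\mathrm{top}(X_s,E_s))\big]\Big). \tag{2}$$

*The first term.* The context $X_s$ is built from $P_{j_0}$ followed by $m-j_0$ further tickets, namely $t_{j_0+1},\dots,t_j$ and its own $m-j$ fresh ones. These tickets are independent and uniform, and they are independent of $P_{j_0}$ and of the call that defines $L$. So the pair $(X_s,L)$ is distributed as in the experiment with parameters $(j_0,w_{i-1})$. The first term equals $\Phi(j_0,w_{i-1})$.

*The second term.* The set $E_s$ is determined by $X_1,\dots,X_{s-1}$, so it is independent of $X_s$ given $P_j$. We may therefore replace $X_s$ by an additional independent random extension $X$ of $P_j$ without changing the expectation. Moreover, $E_s$ is contained in the set $L'$ exhausted at the end of the call, so
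$$\varphi(X,\mathrm{top}(X,E_s))\ge\varphi(X,\mathrm{top}(X,L')).$$
The second term is thus at least $\Phi(j,w_i)$.

Substituting into (2) gives
$$\mathbb E[G_j]\le w_i\big(\Phi(j_0,w_{i-1})-\Phi(j,w_i)\big).$$
Let $\Phi_i$ be the average of $\Phi(j,w_i)$ over $j\in W_i$. We sum over $j\in W_i$, and then average over $j_0\in W_{i-1}$ and over $i$:
$$\mathbb E\Big[\sum_{a\in Z}g(a)\Big]\le\sum_{i=1}^h\frac\theta{w_i}\,\ell w_i\,(\Phi_{i-1}-\Phi_i)=\theta\ell\,(\Phi_0-\Phi_h)\le\frac{2\theta\ell\Lambda}\epsilon .$$
Since $h=2/\epsilon^2$, the last expression equals $\epsilon\Lambda\cdot\theta h\ell=\epsilon\Lambda\,\mathbb E|Z|$. $\square$

## B.3 Proof of Theorem 1

Let $(L,Z)$ be the output of the randomly selected trial. Lemma 7 applies to each trial conditioned on the earlier ones. Hence $\mathbb E|Z|=\theta h\ell\ge\theta r/4$, and the expected sum of the gaps is at most $\epsilon\Lambda\,\mathbb E|Z|$. Also $|Z|\le\ell\le r/4$ in every outcome.

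By Lemmas 5 and 7, every item $b$ satisfies
$$\Pr[b\in L]\le\frac{\log_2n}R+\frac{4\theta h}D\le\frac{5\theta h}D=\frac{5\,\mathbb E|Z|}{D\ell}\le\frac{20h}D\cdot\frac{\mathbb E|Z|}r=\frac{\epsilon^3}3\cdot\frac{\mathbb E|Z|}r .$$
The set $S$ does not change during BATCH, so we may use the same $T^\star$ in every trial. Since $f(T^\star)=v(S)\le\mathtt{OPT}$, Lemma 4 gives
$$\mathbb E[f(T^\star\setminus L)]\ge v(S)-\frac{\epsilon^3}3\cdot\frac{\mathbb E|Z|}r\,\mathtt{OPT}.$$
Taking expectations in Lemma 6 completes the proof. $\square$

# C Missing Proof for FINISH (Section 3.3)

**Proof of Theorem 2.** Start from a best bundle containing $S$, and repeatedly remove an item outside $S$ as in Lemma 2. This gives a fixed set $O$ of size $\lfloor\epsilon^2r\rfloor$ with
$$f(S\cup O)\ge v(S)-\sum_{\epsilon^2r<j\le r}\lambda_j. \tag{3}$$

Consider one iteration, and condition on its distribution $x$. Let $\eta=\sum_{u\notin X}x(u)f_X(u)$. To bound $\eta$, draw one more item $u_r$ from $x$, and let
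$$d_i=\mathbb E\big[f_{S\cup\{u_1,\dots,u_{i-1}\}}(u_i)\big]\qquad(1\le i\le r).$$
By monotonicity and submodularity, $d_1\ge\dots\ge d_r\ge\mathbb E[\eta]$. The set $S\cup\{u_1,\dots,u_r\}$ has at most $k$ items, so $\sum_id_i\le\mathtt{OPT}$. Hence $\mathbb E[\eta]\le\mathtt{OPT}/r$.

Let $b\notin X\cup L$. The initial segment of the ranking that ends at $b$ is longer than $L$, so its mass exceeds $\epsilon$. Each item in it has marginal contribution at least $f_X(b)$, and so $f_X(b)\le\eta/\epsilon$. By submodularity and monotonicity,
$$f(X)\ge f\big(X\cup(O\setminus L)\big)-|O|\,\frac\eta\epsilon\ \ge\ f\big((S\cup O)\setminus L\big)-\epsilon r\eta .$$

Now take a uniformly random iteration. By Lemma 5, each item is in its set $L$ with probability at most $\epsilon+2\epsilon=3\epsilon$. Lemma 4 then gives
$$\mathbb E[f(X)]\ge f(S\cup O)-3\epsilon\,\mathtt{OPT}-\epsilon\,\mathtt{OPT}.$$
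The returned bundle contains $X$, so (3) completes the proof. $\square$

# D Missing Proof for FBS (Section 3.4)

**Proof of Theorem 3.** If $k>(1-\epsilon)n$, a random bundle omits each item with probability less than $\epsilon$. Lemma 4, applied to an optimal bundle, gives the claim. So assume $k\le(1-\epsilon)n$.

Let $S^\star$ be the solution after line 3, and let $r^\star=k-|S^\star|$. A batch is run only when more than $\rho\ge2h$ slots are free, so Theorem 1 applies to it. In particular, it fills at most a quarter of those slots. Whether or not any batch is run, we therefore have
$$r^\star\ge\tfrac34\,\epsilon^{3q}k. \tag{4}$$
We will also use the bound $(3q+1)\ln(1/\epsilon)\le3/\epsilon^2$.

**The loss in the batches.** Apply Theorem 1 to each batch, conditioned on $q$ and on the earlier batches. We bound the sum of each of its three terms in every outcome. Suppose a batch reduces the number of free slots from $r$ to $r'=r-|Z|$.

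- By Lemma 2, $\lambda_{\lceil r/2\rceil}|Z|\le\sum_{r'<j\le r}\lambda_{\lceil j/2\rceil}$. So the first terms sum to at most $\epsilon\sum_{j\le k}\lambda_{\lceil j/2\rceil}\le2\epsilon\,\mathtt{OPT}$.
- The second terms sum to $\epsilon f(S^\star)\le\epsilon\,\mathtt{OPT}$.
- We have $|Z|/r\le\ln(r/r')$. By (4), these logarithms sum to $\ln(k/r^\star)\le(3q+1)\ln(1/\epsilon)\le3/\epsilon^2$. So the third terms sum to at most $\epsilon\,\mathtt{OPT}$.

It follows that
$$\mathbb E[v(S^\star)]\ge(1-4\epsilon)\,\mathtt{OPT}. \tag{5}$$

**Reaching the target.** Fix $q$. Let $Y_t$ be the number of free slots after $t$ iterations of line 3 if this number exceeds $\rho$, and let $Y_t=0$ otherwise. Theorem 1 gives $\mathbb E[Y_{t+1}]\le(1-\theta/4)\,\mathbb E[Y_t]$. By Markov's inequality,
$$\Pr[r^\star>\rho]\le\frac k\rho\,e^{-\theta K/4}\le\epsilon^{-3q}e^{-3/\epsilon^2}\le\epsilon .$$

**The last slots.** If $r^\star\le2h$, Lemma 3 shows that the output has value $v(S^\star)$. Otherwise, by Theorem 2, its conditional expected value is at least $v(S^\star)-\sigma-4\epsilon\,\mathtt{OPT}$, where
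$$\sigma=\sum_{\epsilon^2r^\star<j\le r^\star}\lambda_j\le\mathtt{OPT}.$$
Set $\sigma=0$ when $r^\star\le2h$. The outcomes with $r^\star>\rho$ contribute at most $\epsilon\,\mathtt{OPT}$ to $\mathbb E[\sigma]$.

If $2h<r^\star\le\rho$, then $\rho=\epsilon^{3q}k$. By (4), every index in $\sigma$ then lies in the interval $(\epsilon^{3q+3}k,\ \epsilon^{3q}k]$. These intervals are disjoint for the $1/\epsilon$ equally likely values of $q$, and the $\lambda_j$ sum to $\mathtt{OPT}$. So these outcomes also contribute at most $\epsilon\,\mathtt{OPT}$.

Hence $\mathbb E[\sigma]\le2\epsilon\,\mathtt{OPT}$. With (5), the expected value of the output is at least $(1-10\epsilon)\,\mathtt{OPT}$.

**Rounds and queries.** The number of rounds is at most $KR+\max\{2h,\lceil\log_2(n)/\epsilon\rceil\}$. Since $1/\theta\le2D^h$, this is
$$\mathcal O\big(\epsilon^{-2}D^{2h+1}\log n\big)=(1/\epsilon)^{\mathcal O(1/\epsilon^2)}\log n .$$
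A round ranks at most $(\ell+1)M$ contexts, which is $\mathcal O(nk)$ for constant $\epsilon$. Each ranking uses at most $n^2$ comparisons, all between bundles of the form $X+a$ and $X+b$. $\square$
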